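# A Short Proof of the Coderivative Formulas for the Parametric Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Tran's formulas and estimates for the Fréchet and Mordukhovich coderivatives of the normal cone mapping of a ball cut by a half-space. The radius and the offset are parameters, and the normal vector of the half-space is fixed and nonzero. The proof uses one parametrization of the graph and one first-order expansion. It needs no coderivative calculus and covers the points where the two constraints are tangent. At all other points it gives exact formulas and a criterion for Lipschitzian stability of the stationary points.

*2020 Mathematics Subject Classification.* 49J53, 90C20, 90C31.

*Key words and phrases.* extended trust region subproblem, normal cone mapping, coderivative, Lipschitz-like property.

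## 1. Introduction

Adding one linear inequality to the trust region subproblem gives the problem

$$(ET(w))\qquad \min\ \tfrac12x^TQx+q^Tx\quad\text{subject to}\quad x\in\mathcal F(r,b):=\{x\in\mathbb R^n:\|x\|\le r,\ a^Tx+b\le0\}.$$

Here $a\ne0$ is fixed, and the parameter is $w=(Q,q,r,b)$ with $Q$ symmetric and $r>0$. The sensitivity of the stationary points is governed by the normal cone mapping $\mathcal N(x,r,b):=N(x;\mathcal F(r,b))$.

Lee and Yen [6] and Qui and Yen [10] studied the coderivatives of this mapping for the ball alone, and Qui [9] treated sets given by one smooth inequality. For later work with one constraint, see [4, 13].

Tran [12] considered both constraints. The main theorem of that paper, [12, Theorem 4.4], computes or estimates the Mordukhovich coderivative of $\mathcal N$ at every point of its graph. Its Fréchet counterpart is [12, Theorem 3.4]. The proof takes the case of one active constraint from [9] and runs through six lemmas, the last of which has nine cases and further subcases.

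Under the linear independence constraint qualification (LICQ), there is another route. One can combine the second-order chain rule of Mordukhovich and Rockafellar [8, Theorem 3.1] with the polyhedral formula of Dontchev and Rockafellar [1]. That chain rule is proved by completing the constraints to a square system, differentiating the inverse Jacobian, and applying the inverse image rule for limiting normals. This route does not give all of Tran's theorem, which includes points where the sphere and the hyperplane are tangent. For fixed nonlinear systems, LICQ is relaxed in [2, 3], but the conditions used there still fail when $n\ge2$ and $\mathcal F(r,b)$ is a single point.

We prove both of Tran's coderivative theorems from the definitions and the Karush–Kuhn–Tucker (KKT) theorem under Slater's condition. The slack and the multiplier of each constraint are written as the negative and positive parts of one real number. Fréchet normality then splits into one linear equation and two conditions on the real line. For a nonzero coderivative argument, the linear equation itself forces the multipliers to converge. This lets us pass to the limit at tangency points without a constraint qualification.

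The use of positive and negative parts goes back to Minty [7] and Kojima [5]. The scaling argument in Lemma 4.1(a) is taken from the proof of [12, Lemma 3.2]. The exact Mordukhovich formula under LICQ also follows from [1, 8]. Our contribution is the short proof that treats all points together.

Section 2 introduces the parametrization. Sections 3 and 4 prove the two coderivative theorems. Section 5 gives a stability criterion under LICQ. It replaces [12, Theorems 5.2 and 5.3], which we show to be false as stated.

## 2. Preliminaries

A vector $\zeta$ is a *Fréchet normal* to a set $G$ at $\bar\omega\in G$ if

$$\langle\zeta,\omega-\bar\omega\rangle\le o(\|\omega-\bar\omega\|)\quad\text{as }\omega\to\bar\omega\text{ in }G.$$

It is a *limiting normal* if it is a limit of Fréchet normals at points of $G$ tending to $\bar\omega$. For a multifunction $F$ and $\bar\omega\in\operatorname{gph}F$, the *Fréchet coderivative* $\widehat D^*F(\bar\omega)(v^*)$ consists of all $z^*$ such that $(z^*,-v^*)$ is a Fréchet normal to $\operatorname{gph}F$ at $\bar\omega$. Using limiting normals gives the *Mordukhovich coderivative* $D^*F(\bar\omega)(v^*)$.

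The set $\mathcal N(x,r,b)$ is the normal cone of convex analysis, taken to be empty if $r\le0$ or $x\notin\mathcal F(r,b)$. We write $z=(x,r,b)$, $z^*=(x^*,r^*,b^*)$ and $\omega=(z,v)$. LICQ fails at $\omega\in\operatorname{gph}\mathcal N$ exactly when both constraints are active and $x$ is parallel to $a$. Hence it holds on a relatively open subset of the graph.

Put $\tau^\pm:=\max\{\pm\tau,0\}$. On the open set $U:=\{p=(x,s,t)\in\mathbb R^{n+2}:\|x\|^2+2s^->0\}$, define the locally Lipschitz map

$$\Phi(p):=\Big(x,\ \sqrt{\|x\|^2+2s^-},\ -a^Tx-t^-,\ s^+x+t^+a\Big).$$

For $r>0$, the equation $(x,r,b,v)=\Phi(x,s,t)$ means that

$$s^-=\tfrac12(r^2-\|x\|^2),\qquad t^-=-(a^Tx+b),\qquad v=s^+x+t^+a.\tag{2.1}$$

Thus $s^-,t^-$ are the slacks and $s^+,t^+$ are the multipliers. Complementarity holds automatically.

**Lemma 2.1.** *We have $\Phi(U)\subset\operatorname{gph}\mathcal N$. Moreover, for $\bar\omega\in\operatorname{gph}\mathcal N$:*

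(a) *If $\bar\omega\notin\Phi(U)$, then $\mathcal N(\bar z)=\mathbb R^n$ and LICQ fails at $\bar\omega$.*

(b) *If LICQ holds at $\bar\omega$, then $\bar\omega=\Phi(\bar p)$ for a unique $\bar p$. There is a constant $C$ such that every $\omega\in\operatorname{gph}\mathcal N$ near $\bar\omega$ has the form $\Phi(p)$ with $\|p-\bar p\|\le C\|\omega-\bar\omega\|$.*

*Proof.* By (2.1), $\Phi(U)$ consists of the points with $r>0$ at which $x$ is feasible and $v$ is a nonnegative combination of the active constraint gradients. These points lie in the graph.

(a) If $\bar b<\bar r\|a\|$, then Slater's condition holds, and the KKT theorem gives $\bar\omega\in\Phi(U)$. Otherwise the nonempty set $\mathcal F(\bar r,\bar b)$ is the single point $-\bar ra/\|a\|$. There the normal cone is $\mathbb R^n$ and LICQ fails.

(b) By (a), all points of the graph near $\bar\omega$ lie in $\Phi(U)$. For any preimages $p$ of $\omega$ and $\bar p$ of $\bar\omega$,

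$$(s^+-\bar s^+)x+(t^+-\bar t^+)a=v-\bar v-\bar s^+(x-\bar x).$$

For $\omega$ near $\bar\omega$, a constraint that is inactive at $\bar\omega$ has coefficient zero on the left. The remaining vectors among $x,a$ are uniformly linearly independent. Hence $s^+-\bar s^+$ and $t^+-\bar t^+$ are $O(\|\omega-\bar\omega\|)$. By (2.1), so are $s^--\bar s^-$ and $t^--\bar t^-$. Taking $\omega=\bar\omega$ gives uniqueness. □

For $\tau,\nu\in\mathbb R$, set

$$\widehat M(\tau,\nu):=\{\mu\in\mathbb R:\ \tau\text{ is a local minimizer of }\sigma\mapsto\mu\sigma^-+\nu\sigma^+\}.$$

The graph of $\widehat M$ is the union of the sets $\{\tau<0,\ \mu=0\}$, $\{\tau>0,\ \nu=0\}$ and $\{\tau=0,\ \mu\ge0,\ \nu\ge0\}$. Let $M$ be the multifunction whose graph is the closure of this union. The values are as follows.

| | $\nu<0$ | $\nu=0$ | $\nu>0$ |
|---|---|---|---|
| $\widehat M=M$ for $\tau<0$ | $\{0\}$ | $\{0\}$ | $\{0\}$ |
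| $\widehat M=M$ for $\tau>0$ | $\emptyset$ | $\mathbb R$ | $\emptyset$ |
| $\widehat M$ for $\tau=0$ | $\emptyset$ | $\mathbb R_+$ | $\mathbb R_+$ |
| $M$ for $\tau=0$ | $\{0\}$ | $\mathbb R$ | $\mathbb R_+$ |

These are the familiar cones attached to one complementarity condition; compare [1]. The table shows that

$$\text{for each }(\tau,\nu)\text{ there are }\tau_k\to\tau\text{ with }\widehat M(\tau_k,\nu)=M(\tau,\nu).\tag{2.2}$$

Indeed, take $\tau_k=-1/k$ if $\tau=0>\nu$, take $\tau_k=1/k$ if $\tau=\nu=0$, and take $\tau_k=\tau$ otherwise.

Finally, for $p=(x,s,t)\in U$ with $\Phi(p)=(x,r,b,v)$, put

$$\widehat K(p,v^*):=\big\{(s^+v^*,0,0)+\alpha(x,-r,0)+\beta(a,0,1):\ \alpha\in\widehat M(s,\langle v^*,x\rangle),\ \beta\in\widehat M(t,\langle v^*,a\rangle)\big\}.$$

Define $K(p,v^*)$ in the same way, with $M$ in place of $\widehat M$. When $\bar\omega$ and $v^*\in\mathbb R^n$ are given, we abbreviate

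$$A:=(\bar x,-\bar r,0),\qquad B:=(a,0,1),\qquad\xi:=\langle v^*,\bar x\rangle,\qquad\eta:=\langle v^*,a\rangle.$$

## 3. Fréchet coderivative of $\mathcal N(\cdot)$

All cases of the theorem in this section come from one lemma.

**Lemma 3.1.** *If $\bar\omega=\Phi(\bar p)$, then $\widehat D^*\mathcal N(\bar\omega)(v^*)\subset\widehat K(\bar p,v^*)$. Equality holds if LICQ holds at $\bar\omega$.*

*Proof.* Since $\bar r>0$, every $z^*\in\mathbb R^{n+2}$ can be written uniquely as

$$z^*=(\bar s^+v^*+d,0,0)+\alpha A+\beta B,\qquad d\in\mathbb R^n,\quad\alpha,\beta\in\mathbb R.$$

Let $\omega=\Phi(p)$ with $p\to\bar p$. By (2.1),

$$\begin{aligned}
\langle A,z-\bar z\rangle&=-(s^--\bar s^-)+O(\|p-\bar p\|^2),\\
\langle B,z-\bar z\rangle&=-(t^--\bar t^-),\\
v-\bar v&=\bar s^+(x-\bar x)+(s^+-\bar s^+)\bar x+(t^+-\bar t^+)a+O(\|p-\bar p\|^2).
\end{aligned}$$

With $g(s):=\alpha s^-+\xi s^+$ and $h(t):=\beta t^-+\eta t^+$, this gives

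$$\langle(z^*,-v^*),\omega-\bar\omega\rangle=\langle d,x-\bar x\rangle-[g(s)-g(\bar s)]-[h(t)-h(\bar t)]+O(\|p-\bar p\|^2).\tag{3.1}$$

Suppose that $z^*\in\widehat D^*\mathcal N(\bar\omega)(v^*)$. Since $\Phi$ is locally Lipschitz, the left side of (3.1) is at most $o(\|p-\bar p\|)$. Vary $x$, $s$ and $t$ one at a time. As $g$ and $h$ are piecewise linear, we find that $d=0$ and that $\bar s$ and $\bar t$ are local minimizers of $g$ and $h$. These three conditions say exactly that $z^*\in\widehat K(\bar p,v^*)$.

Conversely, these conditions make the right side of (3.1) at most $O(\|p-\bar p\|^2)$. Under LICQ, Lemma 2.1(b) turns this into the bound $O(\|\omega-\bar\omega\|^2)$ for all nearby $\omega\in\operatorname{gph}\mathcal N$. So $(z^*,-v^*)$ is a Fréchet normal. □

In our notation the sets used in [12] are

$$\Omega_1=(\theta v^*,0,0)+\mathbb RA,\quad\Omega_2=\mathbb R_+A,\quad\Omega_2'=\mathbb RA,\quad\Omega_3=\mathbb RB,\quad\Omega_4=\mathbb R_+B,$$

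$$\Omega_5=\{z^*:\langle z^*,\bar z\rangle=0\},\quad\Omega_5^1=\{z^*\in\Omega_5:b^*\ge0\},\quad\Omega_5^2=\{z^*\in\Omega_5:r^*\le0\},$$

$$\Omega_6=\{z^*\in\Omega_5^1\cap\Omega_5^2:x^*\in\mathbb R_+\bar x+\mathbb R_+a\}.$$

**Theorem 3.2** ([12, Theorem 3.4]). *Let $\bar\omega\in\operatorname{gph}\mathcal N$ be as in one of the following cases, where $\theta,\gamma>0$. Then $\widehat D^*\mathcal N(\bar\omega)(v^*)$ satisfies the stated relation if the condition in the last column holds, and is empty otherwise.*

| Case | Active constraints | $\bar v$ | $\widehat D^*\mathcal N(\bar\omega)(v^*)$ | Condition |
|---|---|---|---|---|
| (a) | none | $0$ | $=\{0\}$ | any $v^*$ |
| (b) | ball only | $\theta\bar x$ | $=\Omega_1$ | $\xi=0$ |
| (c) | ball only | $0$ | $=\Omega_2$ | $\xi\ge0$ |
| (d) | linear only | $\gamma a$ | $=\Omega_3$ | $\eta=0$ |
| (e) | linear only | $0$ | $=\Omega_4$ | $\eta\ge0$ |
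| (f) | both | $\theta\bar x+\gamma a$ | $\subset\Omega_5$ | $\xi=0,\ \eta=0$ |
| (g) | both | $\theta\bar x$ | $\subset\Omega_5^1$ | $\xi=0,\ \eta\ge0$ |
| (h) | both | $\gamma a$ | $\subset\Omega_5^2$ | $\xi\ge0,\ \eta=0$ |
| (i) | both | $0$ | $\subset\Omega_6$ | $\xi\ge0,\ \eta\ge0$ |

In (h), [12, Theorem 3.4] misprints $\eta=0$ as $\xi=0$. The condition above is the one in [12, Lemma 3.2(iii)].

*Proof.* In these nine cases, $\bar\omega=\Phi(\bar x,\bar s,\bar t)$, where the signs of $(\bar s,\bar t)$ are, in order,

$$(-,-),\ (+,-),\ (0,-),\ (-,+),\ (-,0),\ (+,+),\ (+,0),\ (0,+),\ (0,0).$$

A positive $\bar s$ equals $\theta$, and a positive $\bar t$ equals $\gamma$. Apply Lemma 3.1 and read off $\widehat M$. In (a)–(e), LICQ holds, so we get equalities. In (f)–(i), we have $A,B\in\Omega_5$, and also $(\theta v^*,0,0)\in\Omega_5$ when $\xi=0$. The inclusions follow from $x^*=\bar s^+v^*+\alpha\bar x+\beta a$, $r^*=-\alpha\bar r$ and $b^*=\beta$. □

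## 4. Mordukhovich coderivative of $\mathcal N(\cdot)$

We now pass to the limit in Lemma 3.1.

**Lemma 4.1.** *Let $\bar\omega\in\operatorname{gph}\mathcal N$ and $v^*\in\mathbb R^n$.*

(a) *If $z^*\in D^*\mathcal N(\bar\omega)(v^*)$, then $\langle z^*,\bar z\rangle=0$ and $\langle v^*,\bar v\rangle=0$.*

(b) *If LICQ holds at $\bar\omega$ or $v^*\ne0$, then each $z^*\in D^*\mathcal N(\bar\omega)(v^*)$ lies in $K(p,v^*)$ for some $p$ with $\Phi(p)=\bar\omega$.*

(c) *Let $\bar\omega=\Phi(\bar p)$. If LICQ holds at $\bar\omega$ or $\min\{\xi,\eta\}<0$, then $K(\bar p,v^*)\subset D^*\mathcal N(\bar\omega)(v^*)$.*

*In particular, if LICQ holds at $\bar\omega=\Phi(\bar p)$, then*

$$D^*\mathcal N(\bar\omega)(v^*)=K(\bar p,v^*).\tag{4.1}$$

*Proof.* For (a) and (b), choose $\omega_k\to\bar\omega$ in the graph and $(z_k^*,v_k^*)\to(z^*,v^*)$ with $z_k^*\in\widehat D^*\mathcal N(\omega_k)(v_k^*)$.

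(a) The graph contains $(\lambda z_k,v_k)$ and $(z_k,\lambda v_k)$ for all $\lambda>0$. Letting $\lambda\to1$ from both sides gives $\langle z_k^*,z_k\rangle=\langle v_k^*,v_k\rangle=0$. Now let $k\to\infty$.

(b) If $\omega_k\notin\Phi(U)$, then by Lemma 2.1(a), LICQ fails at $\omega_k$ and the graph contains $\{z_k\}\times\mathbb R^n$, which forces $v_k^*=0$. So under either hypothesis, $\omega_k=\Phi(p_k)$ for large $k$. Lemma 3.1 gives

$$x_k^*=s_k^+v_k^*+\alpha_kx_k+\beta_ka,\qquad\alpha_k\in\widehat M(s_k,\langle v_k^*,x_k\rangle),\qquad\beta_k\in\widehat M(t_k,\langle v_k^*,a\rangle),\tag{4.2}$$

where $\alpha_k=-r_k^*/r_k$ and $\beta_k=b_k^*$ converge.

We claim that $p_k$ converges. Under LICQ this follows from Lemma 2.1(b). If $v^*\ne0$, then (4.2) shows that $s_k^+v_k^*$ converges, and hence so does $s_k^+$. Then $t_k^+$, $s_k^-$ and $t_k^-$ converge by (2.1), since $a\neq0$.

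The limit $p$ satisfies (2.1) with $\bar\omega$, so $p\in U$ and $\Phi(p)=\bar\omega$. Passing to the limit in (4.2) gives $z^*\in K(p,v^*)$, by the definition of $M$.

(c) Let $\alpha\in M(\bar s,\xi)$ and $\beta\in M(\bar t,\eta)$. By (2.2), there are $s_k\to\bar s$ and $t_k\to\bar t$ with $\alpha\in\widehat M(s_k,\xi)$ and $\beta\in\widehat M(t_k,\eta)$. For large $k$, put $\omega_k:=\Phi(\bar x,s_k,t_k)$, so that $\omega_k\to\bar\omega$.

LICQ holds at $\omega_k$ for large $k$. This is clear if it holds at $\bar\omega$. If $\xi<0$ or $\eta<0$, then the table of $\widehat M$ forces $s_k<0$ or $t_k<0$, so at most one constraint is active. By Lemma 3.1,

$$(s_k^+v^*,0,0)+\alpha(\bar x,-r_k,0)+\beta B\in\widehat D^*\mathcal N(\omega_k)(v^*).$$

Letting $k\to\infty$ proves (c). Formula (4.1) follows from (b), (c) and the uniqueness of $\bar p$. □

The main theorem can now be read off.

**Theorem 4.2** ([12, Theorem 4.4]). *In the cases of Theorem 3.2, the set $D:=D^*\mathcal N(\bar\omega)(v^*)$ is as follows.*

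- *In* (a), (b) *and* (d), *$D=\widehat D^*\mathcal N(\bar\omega)(v^*)$.*
- *In* (c), *$D$ equals $\{0\}$, $\Omega_2'$ or $\Omega_2$ according as $\xi<0$, $\xi=0$ or $\xi>0$.*
- *In* (e), *$D$ equals $\{0\}$, $\Omega_3$ or $\Omega_4$ according as $\eta<0$, $\eta=0$ or $\eta>0$.*
- *In* (f), (g) *and* (h), *$D\subset\Omega_5$, and $D=\emptyset$ unless $\langle v^*,\bar v\rangle=0$.*
- *In* (i), *$D$ satisfies the following relations.*

| | $\eta<0$ | $\eta=0$ | $\eta>0$ |
|---|---|---|---|
| $\xi<0$ | $=\{0\}$ | $=\Omega_3$ | $=\Omega_4$ |
| $\xi=0$ | $=\Omega_2'$ | $\subset\Omega_5$ | $\subset\Omega_5^1$ |
| $\xi>0$ | $=\Omega_2$ | $\subset\Omega_5^2$ | $\subset\Omega_6$ |

The upper bounds printed in [12] for (g), (h) and (i) are unions, each having the corresponding set above as one of its members. Thus every assertion of [12, Theorem 4.4] is included.

*Proof.* In (a)–(e), LICQ holds, so (4.1) and the table of $M$ give the result. Cases (f)–(h), and case (i) with $\xi=\eta=0$, follow from Lemma 4.1(a).

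It remains to treat (i) with $(\xi,\eta)\ne(0,0)$, where $v^*\ne0$. If $\Phi(p)=\bar\omega$ with $p=(\bar x,s,t)$, then $s,t\ge0$ and $s\bar x+ta=0$. So $s$ and $t$ are both zero or both positive. If both are positive, then $K(p,v^*)=\emptyset$, because $(\xi,\eta)\ne(0,0)$. Lemma 4.1(b) therefore gives

$$D\subset M(0,\xi)A+M(0,\eta)B.$$

By Lemma 4.1(c), equality holds when $\min\{\xi,\eta\}<0$. Since $A,B\in\Omega_5$, this gives the other eight entries. □

*Remark 4.3.* The assumption $a\ne0$ is implicit in [12], whose proofs divide by $\|a\|$. It is also needed. If $a=0$, $\bar b=0$ and $\|\bar x\|<\bar r$, then the graph is locally $\{b\le0,\ v=0\}$, so $D=\mathbb R_+B$, contrary to (e).

The explicit formula for $\mathcal N$ in [12, Section 2] describes $\Phi(U)$, which is smaller than $\operatorname{gph}\mathcal N$ when $n\ge2$ because of the one-point feasible sets. If that formula is taken as the definition of $\mathcal N$, all the proofs above apply unchanged.

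## 5. Lipschitzian stability

Let $S(w):=\{x:-Qx-q\in\mathcal N(x,r,b)\}$ be the set of stationary points of $(ET(w))$. The map $S$ is *locally Lipschitz-like* around $(\bar w,\bar x)\in\operatorname{gph}S$ if there is $\ell\ge0$ such that

$$\operatorname{dist}(x,S(w'))\le\ell\|w-w'\|$$

for all $w,w'$ near $\bar w$ and all $x\in S(w)$ near $\bar x$. For a locally closed graph, the Mordukhovich criterion [11, Theorem 9.40] states that this holds if and only if $D^*S(\bar w,\bar x)(0)=\{0\}$. It leads to a condition of the type known for KKT systems [1].

**Theorem 5.1.** *Let $\bar x\in S(\bar w)$, and suppose that LICQ holds at $\bar\omega:=(\bar x,\bar r,\bar b,-\bar Q\bar x-\bar q)$. Write $\bar\omega=\Phi(\bar x,\bar s,\bar t)$. Then $S$ is locally Lipschitz-like around $(\bar w,\bar x)$ if and only if $(u,\alpha,\beta)=0$ is the only solution of*

$$(\bar Q+\bar s^+I)u+\alpha\bar x+\beta a=0,\qquad\alpha\in M(\bar s,\langle u,\bar x\rangle),\qquad\beta\in M(\bar t,\langle u,a\rangle).$$

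*Proof.* By Lemma 2.1(b), $\operatorname{gph}\mathcal N$ coincides near $\bar\omega$ with the image under $\Phi$ of a compact ball, so it is locally closed. The diffeomorphism

$$(Q,q,r,b,x)\mapsto(Q,x,r,b,-Qx-q)$$

maps $\operatorname{gph}S$ onto the product of the space of symmetric matrices with $\operatorname{gph}\mathcal N$. So $\operatorname{gph}S$ is locally closed too. Under a diffeomorphism, Fréchet normals, and hence limiting normals, transform by the adjoint of the derivative. Therefore

$$D^*S(\bar w,\bar x)(x^*)=\Big\{\big(\tfrac12(u\bar x^T+\bar xu^T),u,r^*,b^*\big):(-x^*-\bar Qu,r^*,b^*)\in D^*\mathcal N(\bar\omega)(u)\Big\}.\tag{5.1}$$

Put $x^*=0$ and insert (4.1), in which $r^*=-\alpha\bar r$ and $b^*=\beta$. The Mordukhovich criterion gives the result. □

At an interior point the condition becomes $\det\bar Q\ne0$, which recovers [12, Theorem 5.3(i)]. At such a point, (5.1) gives $\bar Qy^*=x^*$ for the variable $y^*=-u$ dual to $-q$. So the relation $\bar Qy^*=2x^*$ in [12, Theorem 5.2] already fails for $\bar Q=I$ and $x^*\ne0$.

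Conditions (ii) and (iv) of [12, Theorem 5.3], as printed, make $\bar Q\bar x+\bar q$ a nonzero outward normal to the only active constraint. They therefore never hold at a stationary point. The remaining three conditions are not sufficient, as the next example shows.

**Example 5.2.** Let $n=2$, $a=(0,1)$, $\bar Q=-I$ and $\bar q=\bar x=(1,0)$. Then $\bar Q\bar x+\bar q=0$ and $\det\bar Q\ne0$. The choices $(\bar r,\bar b)=(1,-2)$, $(2,0)$ and $(1,0)$ satisfy conditions (iii), (v) and (vi) of [12, Theorem 5.3], respectively. In each case LICQ holds at every feasible point.

Change only $q$, to $(1+\varepsilon,\varepsilon)$ with $\varepsilon>0$. A stationary point $x$ with $\|x-\bar x\|<1$ would satisfy $x-q=\theta x+\gamma a$ for some multipliers $\theta,\gamma\ge0$.

- If $\bar r=1$, then $x_1=1+\varepsilon+\theta x_1>1$, so $x$ is infeasible.
- If $\bar r=2$, then the ball constraint is inactive, so $\theta=0$. Hence $x_2=\varepsilon+\gamma>0$, and $x$ is again infeasible.

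Thus $\operatorname{dist}(\bar x,S(w))\ge1$ for every $\varepsilon>0$, and $S$ is not locally Lipschitz-like around $(\bar w,\bar x)$.

## 6. Conclusions

For $a\ne0$, both coderivative theorems of [12] follow from the expansion (3.1), the scaling invariance of the graph, and a passage to the limit. No constraint qualification is assumed. Under LICQ the same argument gives exact formulas and a necessary and sufficient condition for Lipschitzian stability. At tangency points it gives all the equalities and upper estimates of those two theorems; we do not claim that the upper estimates are exact.
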